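# Equipartition of Regret under Multiplicative Weights Updates in Graphical Constant-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Players who run Multiplicative Weights (MW) updates with constant step-sizes in a zero-sum game accumulate regret, and the standard bound suggests that the player with the larger step-size accumulates more. We show that they share it equally. If all step-sizes are at most $\varepsilon$, then in every two-person zero-sum game, from every starting point and at all times, the two cumulative regrets agree within a factor $e^{3\varepsilon}$ and an additive constant. From almost every starting point, they agree up to a logarithmic term and a relative error of $(4\pi+o(1))\varepsilon^{-1}e^{-\pi^2/\varepsilon}$, which is below $4\cdot10^{-16}$ at $\varepsilon=1/4$. Both relative errors are optimal up to constant factors as $\varepsilon\to0$.

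The same laws hold for the two sides of any bipartite graphical constant-sum game. We also show that, for small step-sizes, this balance is the only constraint a connected graph places on the players' shares of the regret.

## 1 Introduction

Multiplicative Weights (MW) updates with constant step-size do not settle down in zero-sum games. Bailey and Piliouras [1] and Cheung [4] proved that if a graphical constant-sum game has a fully mixed Nash Equilibrium (NE), then every non-stationary orbit approaches the boundary. Cheung allowed each player her own step-size $\varepsilon_i$. He deduced that at all large times *some* player, whose identity may change with time, has cumulative regret $\Omega(1/\varepsilon_i)$.

The argument cannot name the player, because its potential function records only the sum of the regrets. This leads to our question: *who bears the regret?* The usual guarantee for Player $i$ is $\mathcal O(\varepsilon_iT+1/\varepsilon_i)$. One might thus expect the long-run split to depend on the step-sizes, the numbers of strategies and the payoffs.

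It hardly depends on any of them. Suppose that a two-person zero-sum game has a fully mixed NE, and that the players use step-sizes $1/4$ and $10^{-6}$. From almost every non-equilibrium starting point, both cumulative regrets tend to infinity, and their ratio is eventually within $10^{-15}$ of one.

Our results cover all games on bipartite graphs, with the two sides in the roles of the two players. Define the *imbalance* to be the difference between the regrets of the two sides, divided by their sum. For step-sizes at most $\varepsilon$, and apart from additive terms, we determine its largest possible order:

- over all starting points, it is $\Theta(\varepsilon)$ (Theorems 2 and 9);
- after discarding a null set of starting points, it is $\Theta(\varepsilon^{-1}e^{-\pi^2/\varepsilon})$ (Theorems 4 and 8).

The upper bounds hold for all constant step-sizes and need no assumption on the equilibria. Theorem 3 determines, for every connected graph, which vectors of individual shares can occur.

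**Continuous vs. Discrete Dynamics.** Under Replicator Dynamics, a player's own adaptation raises her payoff at a rate proportional to the variance of her payoffs. This is Fisher's fundamental theorem; see [9]. In a zero-sum game the two players push one bounded quantity in opposite directions, so their total pushes agree up to a constant. Under MW updates, a player's regret in one round is about half of her push, which gives the first bound.

The second bound needs two further facts. First, from a typical starting point, a player faces nearly frozen payoffs while she moves. Second, a move against frozen payoffs is a positive mixture of logistic moves. What remains is the error of the trapezoidal rule on a logistic curve, which is exponentially small.

**Other Related Work.** Work following [1, 4] has studied the size of the regret. Bailey and Piliouras [2] obtained $\Theta(\sqrt T)$ for gradient descent in $2\times2$ games. Lazarsfeld et al. [10] treated symmetric play in Rock-Paper-Scissors games, where the regrets coincide by symmetry. We know of no earlier result comparing the players' regrets under MW updates in a general zero-sum game.

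We borrow several tools. The decomposition of regret into mixability gaps is standard [8], and Balsubramani [3] adds up such decompositions to express the duality gap. Wibisono et al. [13] use the payoff as a correction to the energy of alternating updates, and our quantity $r_i-D_i/2$ is their Bregman commutator. Lemma 5 builds on the idea of Cheung and Piliouras [5, 6] of comparing volume expansion with the polynomial growth of the dual space. Theorem 8 uses a relative of Chirikov's standard map [7]. Area-preserving return maps were used for continuous fictitious play by van Strien [14].

## 2 Preliminary

**Games.** There are $m$ players on a graph $G$, and each edge carries a two-person constant-sum game. Subtracting constants changes neither the updates nor the regrets, so we assume the payoff matrices satisfy $\mathbf A^{\ell i}=-(\mathbf A^{i\ell})^{\mathsf T}$. They are the blocks of a skew-symmetric matrix $\mathbf A$, whose other blocks are zero. Let $a_{i\ell}$ be the largest absolute value of an entry of $\mathbf A^{i\ell}$. We scale so that $\sum_\ell a_{i\ell}\le1$ for all $i$. For two players, this just says that payoffs lie in $[-1,1]$.

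**MW Updates and Regret.** Player $i$ has mixed strategy $\mathbf x_i(t)$ and payoff vector $\mathbf u_i(t)=\sum_\ell\mathbf A^{i\ell}\mathbf x_\ell(t)$. She updates by
$$x_{ij}(t+1)\ \propto\ x_{ij}(t)\,e^{\varepsilon_iu_{ij}(t)},\qquad 0<\varepsilon_i\le\varepsilon .$$
Starting points are always fully mixed. We write $\Delta\mathbf x_i(t)=\mathbf x_i(t+1)-\mathbf x_i(t)$ and $\mathbf v_i(t)=\mathbf u_i(t+1)-\mathbf u_i(t)$. Her (cumulative) **regret** is
$$R_i(T)=\max_j\sum_{t<T}\big(u_{ij}(t)-\langle\mathbf x_i(t),\mathbf u_i(t)\rangle\big).$$

Let $\varphi_{i,t}(s)=\varepsilon_i^{-1}\ln\sum_jx_{ij}(t)e^{s\varepsilon_iu_{ij}(t)}$. Under the distribution proportional to $x_{ij}(t)e^{s\varepsilon_iu_{ij}(t)}$, the payoff has mean $\varphi'_{i,t}(s)$ and variance $\varphi''_{i,t}(s)/\varepsilon_i$. Since payoffs lie in $[-1,1]$, we have $0\le\varphi''\le\varepsilon$ and $|\varphi'''|\le2\varepsilon\varphi''$. Define
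$$r_i(t)=\varphi_{i,t}(1)-\varphi_{i,t}'(0)=\int_0^1(1-s)\varphi_{i,t}''(s)\,ds,\qquad D_i(t)=\langle\Delta\mathbf x_i(t),\mathbf u_i(t)\rangle=\int_0^1\varphi_{i,t}''(s)\,ds .$$
Put $W_i(T)=\sum_{t<T}D_i(t)$ and $b_i=\varepsilon_i^{-1}\max_j\ln(1/x_{ij}(0))$. For $R,r,D,W,b$, a set of players as subscript means the sum over that set, and no subscript means the sum over all players. If $G$ is bipartite with sides $I,J$, the **imbalance** is $\mathrm{Imb}(T)=|R_I(T)-R_J(T)|/R(T)$, with $0/0=0$.

**Lemma 1.** *In every graphical constant-sum game:*

(a) $0\le R_i(T)-\sum_{t<T}r_i(t)\le b_i$.

(b) $|2r_i-D_i|\le\tanh(\varepsilon)\,D_i$.

(c) $\|\Delta\mathbf x_i\|_1^2\le\varepsilon D_i$ *and* $\|\mathbf v_i\|_\infty^2\le\varepsilon D$.

(d) (cf. [1, 4]) *Let $\mathbf x^*$ be a fully mixed NE and $H(t)=-\sum_i\varepsilon_i^{-1}\sum_jx^*_{ij}\ln x_{ij}(t)$. Then $H(t+1)-H(t)=r(t)$. If $\mathbf x(0)$ is not a NE, then $H(t)\to\infty$.*

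*Proof.* (a) We have $\varepsilon_i^{-1}\ln(x_{ij}(T)/x_{ij}(0))=\sum_{t<T}(u_{ij}(t)-\varphi_{i,t}(1))$. The maximum over $j$ of the left side lies in $[0,b_i]$, and that of the right side is $R_i-\sum_tr_i$.

(b) We have $2r_i-D_i=\int_0^{1/2}(1-2s)(\varphi''(s)-\varphi''(1-s))\,ds$. The two values of $\varphi''$ are within a factor $e^{2\varepsilon}$, so their difference is at most $\tanh\varepsilon$ times their sum.

(c) The quantity $\varepsilon_iD_i$ is the sum of the two relative entropies between $\mathbf x_i(t)$ and $\mathbf x_i(t+1)$. Apply Pinsker's inequality, and then use $\|\mathbf v_i\|_\infty\le\max_\ell\|\Delta\mathbf x_\ell\|_1$.

(d) The increment is $r+\langle\mathbf x-\mathbf x^*,\mathbf A\mathbf x\rangle$. The inner product vanishes, since $\mathbf A$ is skew-symmetric and each block of $\mathbf A\mathbf x^*$ is a constant vector. If $H$ is bounded, then the orbit stays in a compact part of the interior and $r(t)\to0$. So the orbit accumulates at a fully mixed NE. The function $H$ built from that NE has its unique minimum there and never decreases along the orbit. Hence the orbit started there. □

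By (a) and (b), $\frac12(1-\tanh\varepsilon)W\le R\le W+b$.

## 3 Equal Sharing from Every Starting Point

**Theorem 2.** *In any graphical constant-sum game on a bipartite graph with sides $I,J$, for every starting point and every $T$,*
$$R_I(T)\ \le\ e^{3\varepsilon}R_J(T)+e^\varepsilon m+b_I ,$$
*and likewise with $I$ and $J$ exchanged.*

We compare this with [4, Theorem 6]. In a two-person game with a fully mixed NE, that result gives a constant lower bound on the cumulative regret of an unspecified player. Theorem 2 and Lemma 1 show that both regrets diverge, and that their ratio is asymptotically within $e^{\pm3\varepsilon}$.

*Proof.* The payoff $P(t)=\sum_{i\in I}\langle\mathbf x_i,\mathbf u_i\rangle$ of side $I$ satisfies $|P|\le\min\{|I|,|J|\}\le m/2$. Every edge joins $I$ to $J$, so $\sum_{i\in I}\langle\mathbf x_i,\mathbf v_i\rangle=-D_J$. Therefore
$$P(t+1)-P(t)=D_I(t)-D_J(t)+M(t),\qquad M(t):=\sum_{i\in I}\langle\Delta\mathbf x_i,\mathbf v_i\rangle. \tag{1}$$
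By Lemma 1(c) and Cauchy–Schwarz,
$$|M|\le\varepsilon\sum_{i\in I,\ell\in J}a_{i\ell}\sqrt{D_iD_\ell}\le\varepsilon\sqrt{D_ID_J}.$$
Summing (1) gives $W_I-W_J\le m+\varepsilon\sqrt{W_IW_J}$. Let $\mu=e^{\varepsilon/2}$, so that $\mu-1/\mu\ge\varepsilon$. Then
$$(\sqrt{W_I}-\mu\sqrt{W_J})(\sqrt{W_I}+\mu^{-1}\sqrt{W_J})\le m,$$
which implies $W_I\le e^\varepsilon(W_J+m)$. Finally apply Lemma 1(a,b), noting that $(1+\tanh\varepsilon)/(1-\tanh\varepsilon)=e^{2\varepsilon}$. □

Could the graph force further relations, for instance that a leaf bears no more regret than its neighbour? It cannot. Call a positive probability vector $\rho$ *attainable on $G$* if, for every $\varepsilon>0$, there are a game on $G$, step-sizes at most $\varepsilon$ and a starting point such that $R\to\infty$ and $R_i/R\to\rho_i$ for all $i$.

**Theorem 3.** *Let $G$ be connected, with $m\ge2$. If $G$ is not bipartite, then every $\rho$ is attainable. If $G$ is bipartite, then $\rho$ is attainable if and only if each side has total share $1/2$.*

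*Proof.* Necessity follows from Theorem 2. For sufficiency, consider the map from real edge weights $w_{i\ell}=w_{\ell i}$ to the vector $(\sum_\ell w_{i\ell})_i$. Its image is the orthogonal complement of $\{z: z_i+z_\ell=0\text{ on every edge}\}$. That space is zero if $G$ is not bipartite, and is spanned by $\mathbf 1_I-\mathbf 1_J$ otherwise. So we can choose weights with $\sum_\ell w_{i\ell}=c\rho_i$, where $c>0$ is small enough for our scaling.

Let $\mathbf A^{i\ell}$ be $w_{i\ell}$ times the Rock-Paper-Scissors matrix, and let $\varepsilon_i=\eta/\rho_i$ with $\eta$ small. Start all players at the same non-uniform strategy. By induction, $\varepsilon_i\mathbf u_i(t)$ and $\mathbf x_i(t)$ do not depend on $i$. Hence neither does $r_i(t)/\rho_i$. The uniform profile is a NE and the starting point is not, so Lemma 1(a,d) finishes the proof. □

## 4 Exponentially Small Imbalance from Almost Every Starting Point

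Let $\psi_\varepsilon(s)=\varepsilon\,\mathrm{sech}^2(\varepsilon s)$, which has integral $2$, and let $\{s\}$ denote the fractional part of $s$. Define
$$h_\varepsilon(\tau)=\int_{\mathbb R}\psi_\varepsilon(s-\tau)\big(\tfrac12-\{s\}\big)ds=\frac{2\pi}{\varepsilon}\sum_{k\ge1}\frac{\sin2\pi k\tau}{\sinh(\pi^2k/\varepsilon)},\qquad \kappa(\varepsilon)=\max_\tau|h_\varepsilon(\tau)| . \tag{2}$$
The series comes from $\frac12-\{s\}=\sum_k\frac{\sin2\pi ks}{\pi k}$ and $\int\psi_\varepsilon(s)e^{2\pi iks}ds=\frac{2\pi^2k/\varepsilon}{\sinh(\pi^2k/\varepsilon)}$. We have $\kappa<1$ always, and $\kappa(\varepsilon)=(4\pi+o(1))\varepsilon^{-1}e^{-\pi^2/\varepsilon}$ as $\varepsilon\to0$. For example, $\kappa(1/4)\approx3.6\cdot10^{-16}$.

**Theorem 4.** *In any graphical constant-sum game on a bipartite graph, the following hold for almost every starting point.*

(a) *For every $\eta>0$, we have $|R_I(T)-R_J(T)|\le(\kappa(\varepsilon)+\eta)R(T)+\mathcal O(\ln T)$. The hidden constant may depend on everything except $T$.*

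(b) *If the game has a fully mixed NE, then $\limsup_{T\to\infty}\mathrm{Imb}(T)\le\kappa(\varepsilon)$.*

We need three lemmas, none of which requires bipartiteness. The first bounds
$$Q(T)=\sum_{t<T}\sum_i\varepsilon_i\mathrm{Var}_{\mathbf x_i(t)}(\mathbf v_i(t)),$$
which measures how much the payoffs of the strategies currently in use move relative to one another.

**Lemma 5.** *For almost every starting point, $Q(T)=\mathcal O(\ln T)$. If there is a fully mixed NE, then also $Q(T)=\mathcal O(\ln(2+W(T)))$.*

*Proof.* Let $\Pi$ subtract from each block its average. Use the dual coordinates $\mathbf y=\Pi(\varepsilon_i^{-1}\ln\mathbf x_i)_i$, which range over a vector space of some dimension $d$. The update becomes $F(\mathbf y)=\mathbf y+\Pi\mathbf A\mathbf x(\mathbf y)$.

The map $F$ is injective. Indeed, $F(\mathbf y)=F(\mathbf y')$ and skew-symmetry give $\langle\mathbf y-\mathbf y',\mathbf x-\mathbf x'\rangle=0$. This inner product is a positive combination of relative entropies, so $\mathbf x=\mathbf x'$.

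Let $\mathbf C$ be block diagonal with blocks $\varepsilon_i(\mathrm{diag}(\mathbf x_i)-\mathbf x_i\mathbf x_i^{\mathsf T})$, and let $\mathbf B=\mathbf C^{1/2}\mathbf A\mathbf C^{1/2}$. The derivative of $F$ is $\mathrm{Id}+\Pi\mathbf A\mathbf C$. As $\mathbf B$ is skew-symmetric, the Jacobian determinant is $\det(\mathrm{Id}+\mathbf B)\ge1+\|\mathbf B\|^2$.

Next, $\Delta\mathbf x=\mathbf C\mathbf g$, where the vector $g_{ij}=x_{ij}(t+1)/(\varepsilon_ix_{ij}(t))$ is bounded. So the $t$-th term of $Q$ is
$$\|\mathbf C^{1/2}\mathbf A\Delta\mathbf x\|^2=\|\mathbf B\mathbf C^{1/2}\mathbf g\|^2=\mathcal O(\|\mathbf B\|^2).$$
Since $\|\mathbf B\|$ is bounded, $Q(T)=\mathcal O(\ln\mathcal J_T)$, where $\mathcal J_T$ is the Jacobian determinant of $F^T$ at $\mathbf y(0)$.

There is a continuous function $\Psi$ with $\Psi\circ F\ge\Psi$, strictly at every point which is not a NE. If a fully mixed NE exists, take $H$. Otherwise the set of vectors $\Pi\mathbf A\mathbf x$ with $\mathbf x$ fully mixed is convex, relatively open and misses $0$, and we take a linear functional which is positive on it.

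Hence every non-equilibrium point lies in a ball $U$ with $\inf_{F(U)}\Psi>\sup_U\Psi$. By injectivity, the sets $F^T(U)$ are pairwise disjoint. Therefore
$$\sum_T\int_U\mathcal J_T(\mathbf y)\,(1+\|F^T\mathbf y\|)^{-d-1}d\mathbf y\le\int(1+\|\mathbf y\|)^{-d-1}d\mathbf y<\infty .$$
So $\mathcal J_T=\mathcal O((1+\|\mathbf y(T)\|)^{d+1})$ for almost every starting point in $U$. Countably many such balls cover the non-equilibrium points, and $Q=0$ at equilibria. Finally, $\|\mathbf y(T)\|=\mathcal O(T)$ always, and $\|\mathbf y(T)\|=\mathcal O(H(T))=\mathcal O(1+W(T))$ when $H$ is defined. □

The second lemma says that a move against frozen payoffs is a mixture of two-strategy moves.

**Lemma 6.** *For each $i,t$, there is a finite non-negative measure $\nu$ such that $\varphi_{i,t}''(s)=\int\psi_\varepsilon(s-\tau)\,\nu(d\tau)$.*

*Proof.* Put $w_j=\varepsilon_iu_{ij}/\varepsilon\in[-1,1]$ and $Z(z)=\sum_jx_{ij}e^{zw_j}$. For $|\mathrm{Im}\,z|<\pi/2$ we have $\mathrm{Re}\,Z>0$. For $z=\sigma+\mathrm i\theta$ with $0\le\theta<\pi/2$,
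$$|Z|^2\,\mathrm{Im}\frac{Z'}{Z}=\frac12\sum_{j,k}x_{ij}x_{ik}e^{\sigma(w_j+w_k)}(w_j-w_k)\sin\big(\theta(w_j-w_k)\big)\ge0 .$$
Thus $f(\zeta)=1+(Z'/Z)(\frac12\mathrm{Log}\,\zeta)$ is analytic off $(-\infty,0]$, is non-negative on $(0,\infty)$, has a finite limit at $0+$, and has non-negative imaginary part in the upper half-plane. Every such function has the form
$$f(\zeta)=\alpha+\beta\zeta+\int_{(0,\infty)}\frac{\zeta}{\zeta+\lambda}\,\varrho(d\lambda)$$
with $\alpha,\beta\ge0$ and $\varrho$ a non-negative measure [12, Theorem 6.2]. Our $f$ is bounded on $(0,\infty)$, so $\beta=0$ and $\varrho$ is finite.

For $\zeta=e^{2\varepsilon s}$ and $\lambda=e^{2\varepsilon\tau}$, the integrand is $\frac12(1+\tanh\varepsilon(s-\tau))$, while $f(\zeta)=1+(\varepsilon_i/\varepsilon)\varphi'_{i,t}(s)$. Differentiate in $s$. □

**Lemma 7.** *Along any sequence of horizons $T$ with $W\to\infty$ and $Q=o(W)$, every player satisfies $|2R_i-W_i|\le\kappa(\varepsilon)W_i+o(W)$.*

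*Proof.* Let $\Phi(s)=\sum_{t<T}\varphi''_{i,t}(s)$. We first show that $\Phi$ is nearly $1$-periodic.

Fix $t$ and $s$. For $\theta\in[0,1]$, let $\mathbf u^\theta=\mathbf u_i(t)+\theta\mathbf v_i(t)$, let $p^\theta_j\propto x_{ij}(t+1)e^{s\varepsilon_iu^\theta_j}$, and let $V(\theta)=\mathrm{Var}_{\mathbf p^\theta}(\mathbf u^\theta)$. Then $\varepsilon_iV(0)=\varphi''_{i,t}(s+1)$ and $\varepsilon_iV(1)=\varphi''_{i,t+1}(s)$. With moments taken under $\mathbf p^\theta$,
$$|V'|=\Big|2\,\mathrm{Cov}(\mathbf u^\theta,\mathbf v_i)+s\varepsilon_i\,\mathrm{Cov}\big((\mathbf u^\theta-\mathbb E\mathbf u^\theta)^2,\mathbf v_i\big)\Big|\le2(1+\varepsilon|s|)\sqrt{V\cdot\mathrm{Var}(\mathbf v_i)} .$$
Since $\mathbf p^\theta\le e^{2\varepsilon(|s|+1)}\mathbf x_i(t)$ entrywise, the last variance is at most $e^{2\varepsilon(|s|+1)}\mathrm{Var}_{\mathbf x_i(t)}(\mathbf v_i)$. By Lemma 1(c), it is also at most $\varepsilon D(t)$.

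Integrating over $\theta$ bounds $|\sqrt{V(1)}-\sqrt{V(0)}|$. The triangle inequality in $\ell^2$, taken over $t$, then gives
$$\big|\sqrt{\Phi(s+1)}-\sqrt{\Phi(s)}\big|\le C(1+|s|)\min\big\{e^{\varepsilon|s|}\sqrt Q,\sqrt W\big\}+C ,$$
where $C$ depends only on $\varepsilon$. The last term accounts for shifting the range of $t$ by one. On $[0,1]$ we have $\Phi\le e^{2\varepsilon}W$. Hence $\Phi(s)=\mathcal O((1+|s|)^4W)$ uniformly, and $\Phi(s)-\Phi(\{s\})=o(W)$ for each fixed $s$.

Fix a small $\lambda>0$. Let $w(s)$ be proportional to $e^{-\lambda|\lfloor s\rfloor|}$, with $\sum_{n\in\mathbb Z}w(n)=1$. Dominated convergence and Lemma 1(a) give
$$\int w\,\Phi\,ds=W_i+o(W),\qquad\int w\,\Phi\cdot(1-2\{s\})\,ds=2R_i-W_i+o(W). \tag{3}$$

Let $\gamma=\int\psi_\varepsilon(s)(e^{\lambda(|s|+1)}-1)\,ds$, which tends to $0$ with $\lambda$. For every $\tau$ we have $\int\psi_\varepsilon(s-\tau)|w(s)-w(\tau)|\,ds\le\gamma w(\tau)$. So by (2),
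$$\Big|\int w(s)\psi_\varepsilon(s-\tau)(1-2\{s\})\,ds\Big|\le(2\kappa+\gamma)w(\tau)\le\frac{2\kappa+\gamma}{2-\gamma}\int w(s)\psi_\varepsilon(s-\tau)\,ds .$$
By Lemma 6, the outer inequality remains true with $\Phi$ in place of $\psi_\varepsilon(\cdot-\tau)$. Insert (3), and then let $\lambda\to0$. □

*Proof of Theorem 4.* Consider horizons with $W\to\infty$ and $Q=o(W)$. The ratio $x_{ij}(t+1)/x_{ij}(t)$ is a Lipschitz function of $u_{ij}(t)$, uniformly in $t$, so its variance under $\mathbf x_i(t)$ is $\mathcal O(D_i)$. Its covariance with $\mathbf v_i$ is $\langle\Delta\mathbf x_i,\mathbf v_i\rangle$. Thus $\sum_{t<T}|M(t)|=\mathcal O(\sqrt{WQ})=o(W)$, and (1) gives $W_I-W_J=o(W)$. By Lemma 7, both $R_I$ and $R_J$ lie between $(1-\kappa-o(1))W/4$ and $(1+\kappa+o(1))W/4$. Hence $\mathrm{Imb}\le\kappa+o(1)$ along these horizons.

Now take a starting point satisfying Lemma 5. If (a) failed, there would be horizons with $\mathrm{Imb}>\kappa+\eta$ and $R/\ln T\to\infty$. Along them $Q=o(W)$, a contradiction. For (b), either the starting point is a NE and $R=0$, or Lemmas 1(d) and 5 give $W\to\infty$ and $Q=o(W)$. □

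## 5 Imbalance Lower Bounds

Neither the error $\kappa$ nor the exceptional set can be removed from Theorem 4, even for two players with equal step-sizes. In this section $\varepsilon_1=\varepsilon_2=\varepsilon$. Both games below have a fully mixed NE, and $R\to\infty$ on the orbits constructed.

**Theorem 8.** *In the zero-sum game $\begin{pmatrix}1&-1\\-1&0\end{pmatrix}$, for every sufficiently small $\varepsilon$, there is a non-empty open set of starting points from which $\liminf_T\mathrm{Imb}(T)\ge\kappa(\varepsilon)/4$.*

**Theorem 9.** *There are a $3\times3$ zero-sum game and a constant $c>0$ such that, for every sufficiently small $\varepsilon$, some starting point has $\liminf_T\mathrm{Imb}(T)\ge c\varepsilon$.*

The two mechanisms differ. In Theorem 9, proved in Section 7, the players switch strategies simultaneously forever. In Theorem 8 they take turns, but the cost of a switch depends slightly on its timing relative to the integers. These timings can lock into a pattern which favours one player.

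In the game of Theorem 8, put $y_i=\varepsilon^{-1}\ln(x_{i1}/x_{i2})$ and $f(y)=\varepsilon^{-1}\ln(1+e^{\varepsilon y})-y/3$. Then
$$H=f(y_1)+f(y_2),\qquad\Delta y_1=3f'(y_2),\qquad\Delta y_2=-3f'(y_1).$$
Start with $y_1<0<y_2$, with $|f(y_1)-f(y_2)|<3$, and with $H$ large. The coordinates change sign alternately, beginning with $y_1$. Number these *switches* $n=0,1,\dots$. For $n\equiv0,1,2,3\pmod4$ respectively, put
$$g_n=2,\,2,\,1,\,1,\qquad c_n=\tfrac34,\,\tfrac32,\,3,\,\tfrac32 .$$
Let $t_0=0$, and let $t_{n+1}$ be the first time after switch $n$ at which the coordinate that switched has the larger value of $f$. Put $H_n=H(t_n)$ and $\tau_n=t_n+|y_i(t_n)|/g_n$, where $i$ is the player who makes switch $n$.

**Lemma 10.** *The following hold up to errors $\mathcal O_\varepsilon(e^{-\varepsilon H_n/2})$:*
$$H_{n+1}=H_n+\frac{g_n}2\big(1+h_{\varepsilon g_n/2}(\tau_n)\big),\qquad\tau_{n+1}=\tau_n+c_nH_{n+1}, \tag{4}$$
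*and all of $H_{n+1}-H_n$ comes from the terms $r_i(t)$ of the player who makes switch $n$.*

See Section 7 for the proof. We also use Moser's small twist theorem [11] in the following form. Let $\alpha$ be real-analytic with $\alpha'\ne0$ on a compact interval, and consider maps of the corresponding annulus given by
$$(\phi,\rho)\mapsto\big(\phi+\gamma(\alpha(\rho)+f_1),\ \rho+\gamma f_2\big),\qquad0<\gamma\le1 .$$
Suppose every simple closed curve around the annulus meets its image. If $f_1,f_2$ are real-analytic and sufficiently small on a fixed complex neighbourhood, with a threshold independent of $\gamma$, then there is an invariant simple closed curve around the annulus.

*Proof of Theorem 8.* Let $K=(2\pi/\varepsilon)/\sinh(\pi^2/\varepsilon)$, so that $K\sim\kappa$. By (2), $h_\varepsilon(\tau)=K\sin2\pi\tau+\mathcal O(K^2)$ and $h_{\varepsilon/2}(\tau)=\mathcal O(K^2)$, uniformly for $|\mathrm{Im}\,\tau|\le1$. Sixteen steps of (4), without the errors, define an area-preserving map $\mathcal G$ of the pair $(\tau\bmod1,\ H\bmod4)$.

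First drop the terms $h$. Then $H_{4k}=H_0+3k$, and
$$\tau_{4k+1}=\tau_{4k}+\tfrac34(H_{4k}+1),\qquad\tau_{4k+4}=\tau_{4k}+\tfrac{27}4(H_{4k}+1)+9 .$$
Suppose $H_0+1\equiv5/54\pmod4$. Then, modulo $1$, we have $\tau_{16}=\tau_0$, and for $k=0,1,2,3$,
$$\tau_{4k}-\tau_0=0,\tfrac58,\tfrac12,\tfrac58,\qquad\tau_{4k+1}-\tau_0-\tfrac5{72}=0,\tfrac78,0,\tfrac38 .$$

Now restore the terms $h$. Introduce coordinates $(\theta,\xi)$ by $\theta=2\pi(\tau_0+\frac{25}{72})$ and $H_0+1\equiv\frac5{54}+\sqrt K\xi$. For bounded $\xi$, the phases just listed move by $\mathcal O(\sqrt K)$. Sines whose phases differ by $\frac12$ cancel. So over the sixteen switches, Players 1 and 2 contribute respectively
$$6+2K\sin(\theta+\tfrac{5\pi}9)+\mathcal O(K^{3/2})\quad\text{and}\quad6+2K\sin(\theta-\tfrac{5\pi}9)+\mathcal O(K^{3/2}) \tag{5}$$
to $H$. Consequently, on a fixed complex neighbourhood of $[-1,1]^2$,
$$\mathcal G(\theta,\xi)=(\theta,\xi)+\sqrt K\,\big(54\pi\xi,\ 4\cos\tfrac{5\pi}9\,\sin\theta\big)+\mathcal O(K).$$

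Since $\cos\frac{5\pi}9<0$, this vector field is a pendulum with a centre at the origin. Take an annulus of its closed orbits inside $|\theta|<1/2$, on which the frequency has non-zero derivative. In action-angle coordinates, $\mathcal G$ has the form required by the twist theorem, with $\gamma=\sqrt K$ and $f_1,f_2=\mathcal O(\sqrt K)$. The intersection property follows from area preservation. Hence, for small $\varepsilon$, there is a $\mathcal G$-invariant open disc $\mathcal D\subset\{|\theta|<1/2\}$.

The true orbit, observed every sixteen switches, satisfies $z_{k+1}=\mathcal G(z_k)+e_k$. As $H$ grows by at least $11$ in each block, $|e_k|=\mathcal O_\varepsilon(e^{-\varepsilon(H_0+11k)/2})$. The map $\mathcal G$ shrinks distances by at most a factor $\Lambda=1+\mathcal O(\sqrt K)$, and $\Lambda<e^\varepsilon$ for small $\varepsilon$. So the distance $\delta_k$ from $z_k$ to the complement of $\mathcal D$ obeys $\delta_{k+1}\ge\delta_k/\Lambda-|e_k|$. It stays positive whenever $\delta_0>\sum_k\Lambda^{k+1}|e_k|$. This holds on a non-empty open set of starting points, because every $z_0$ is realised with arbitrarily large $H_0$.

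On such an orbit, (5) and Lemma 1(a) give
$$\liminf_T\mathrm{Imb}(T)\ge\tfrac13\sin\tfrac{5\pi}9\cos\tfrac12\cdot K-\mathcal O(K^{3/2}).$$
The coefficient of $K$ exceeds $0.28$. □

## 6 Discussion and Some Open Problems

Under MW updates with constant step-sizes in a two-person zero-sum game, a player's long-run regret is determined by her opponent's, up to errors whose order we have identified. Several questions remain.

- Theorems 4 and 8 differ by a factor of four. What is the exact constant?
- Theorem 3 uses synchronised starting points and tuned step-sizes. Which shares are attainable from a set of starting points of positive measure?
- The constant $\pi^2$ comes from the complex poles of the logistic function. What replaces $\kappa$ for other regularizers?

## 7 Missing Proofs

**Proof of Lemma 10.** We treat $n\equiv0\pmod 4$. The other cases differ only in the signs and in the limiting slopes of $f$, which are $2/3$ and $-1/3$. Write $\approx$ for equality up to $\mathcal O_\varepsilon(e^{-\varepsilon H_n/2})$.

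Each value $f(y_i)$ changes by at most $4/3$ per round, so $|f(y_1)-f(y_2)|<3$ at time $t_n$. As long as $f(y_1)\le f(y_2)+3$, monotonicity of $H$ gives $y_2\ge\frac34H_n-\mathcal O_\varepsilon(1)$. Then $\Delta y_1=2+\mathcal O_\varepsilon(e^{-3\varepsilon H_n/4})$. Thus $f(y_1)$ first falls and then rises, while $f(y_2)$ does the opposite, and they meet after $\mathcal O(H_n)$ rounds. Hence $y_1(t)\approx g_n(t-\tau_n)$ on $[t_n,t_{n+1}]$.

We have $f''(y)=\frac\varepsilon4\mathrm{sech}^2(\varepsilon y/2)$, so $\sum r_2\approx0$ over this interval. At both of its ends, $|y_1|\ge\frac34H_n-\mathcal O_\varepsilon(1)$. We may therefore extend the sum for Player 1 to all integers:
$$\sum r_1\approx\int_{\mathbb R}(1-\{s\})\,g_n^2f''(g_n(s-\tau_n))\,ds=\frac{g_n}2\big(1+h_{\varepsilon g_n/2}(\tau_n)\big).$$
Lemma 1(d) now gives the first equation in (4).

In the quadrant entered at switch $n$, the limiting value of $3|f'(y_1)f'(y_2)|$ is $1/c_n$. So at time $t_{n+1}$ we have $f(y_1)\approx(t_{n+1}-\tau_n)/c_n$ and $f(y_2)\approx(\tau_{n+1}-t_{n+1})/c_n$. Adding these gives the second equation. □

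**Proof of Theorem 9.** All constants in $\mathcal O(\cdot)$ below are absolute.

*Step 1: the first-order imbalance.* Consider any two-person zero-sum game with common step-size $\varepsilon\le1$. Integration by parts and the bound $|\varphi''''|\le7\varepsilon^2\varphi''$ give
$$2r_i-D_i=-\int_0^1s(1-s)\varphi_{i,t}'''\,ds=-\tfrac16\big(\varphi''_{i,t}(1)-\varphi''_{i,t}(0)\big)+\mathcal O(\varepsilon^2D).$$
Let $\mathrm{Cov}_s$ and $\mathrm{Var}_s$ refer to the tilted distribution of Section 2. Then $\langle\Delta\mathbf x_i,\mathbf v_i\rangle=\varepsilon\int_0^1\mathrm{Cov}_s(\mathbf u_i,\mathbf v_i)\,ds$. The derivative of the integrand is at most $2\varepsilon\sqrt{\mathrm{Var}_s(\mathbf u_i)}\,\|\mathbf v_i\|_\infty$ in absolute value, which is $\mathcal O(\varepsilon D)$ by Lemma 1(c). Hence
$$\varphi''_{i,t+1}(0)-\varphi''_{i,t}(1)=2\varepsilon\,\mathrm{Cov}_1(\mathbf u_i,\mathbf v_i)+\varepsilon\,\mathrm{Var}_1(\mathbf v_i)=2\langle\Delta\mathbf x_i,\mathbf v_i\rangle+\mathcal O(\varepsilon^2D).$$
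So $2r_i-D_i$ equals $\frac13\langle\Delta\mathbf x_i,\mathbf v_i\rangle+\mathcal O(\varepsilon^2D)$ plus a bounded telescoping term. The inner product is $M$ for Player 1 and $-M$ for Player 2. Together with (1), this yields
$$R_1-R_2=-\tfrac16\sum_{t<T}M(t)+\mathcal O(\varepsilon^2W+1+b). \tag{6}$$

*Step 2: the game.* Fix a small absolute constant $\delta$, let $\varepsilon\le\delta$, and take the matrix $\mathbf A_0+\delta\mathbf A_1$, where
$$\mathbf A_0=\frac14\begin{pmatrix}0&-2&1\\2&0&-1\\-1&1&0\end{pmatrix},\qquad\mathbf A_1=\begin{pmatrix}1&-3&1\\-3&1&1\\1&1&-1\end{pmatrix}.$$
With $\omega=(\frac14,\frac14,\frac12)$, the pair $(\omega,\omega)$ is a NE. Read strategy indices modulo $3$, and write $\mathbf p,\mathbf q$ for the two mixed strategies. Put $g_n=\omega_{n+2}$ and $\mathbf d_n=\mathbf e_{n+1}-\mathbf e_n$. A direct check gives
$$\omega_n\,\mathbf d_{n-1}^{\mathsf T}\mathbf A_1\mathbf e_n=\omega_{n+1}\,\mathbf d_{n+1}^{\mathsf T}\mathbf A_1\mathbf e_{n+1},\qquad\sum_{n=1}^3g_n\,\mathbf d_n^{\mathsf T}\mathbf A_1\mathbf d_n=3. \tag{7}$$
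Let $Z_n=\varepsilon^{-1}\ln(p_{n+1}/p_n)$ and $\tilde Z_n=\varepsilon^{-1}\ln(q_{n+1}/q_n)$, interpolated linearly in time. With $\mathbf p,\mathbf q$ evaluated at $\lfloor t\rfloor$,
$$Z_n'=g_n-q_{n+2}+\delta\,\mathbf d_n^{\mathsf T}\mathbf A_1\mathbf q,\qquad\tilde Z_n'=g_n-p_{n+2}-\delta\,\mathbf d_n^{\mathsf T}\mathbf A_1\mathbf p. \tag{8}$$

The players switch from strategy $n$ to $n+1$ at zeros $\tau_n$ of $Z_n$ and $\tilde\tau_n$ of $\tilde Z_n$. Call switch $n$ *joint* if $|\tau_n-\tilde\tau_n|\le1/\varepsilon$ and the lags $\Lambda_n=-Z_{n+1}(\tau_n)$ and $\tilde\Lambda_n=-\tilde Z_{n+1}(\tilde\tau_n)$ are positive, with ratio in $[0.99,1.01]$. At a joint switch $H=\Theta(\Lambda_n)+\mathcal O(1/\varepsilon)$. Since $H$ never decreases, a large $H(0)$ makes all such lags as large as we wish in terms of $\varepsilon$. We can then absorb all terms $\Lambda_ne^{-\Omega(\varepsilon\Lambda_n)}$ into the stated errors, and we call such terms negligible.

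Suppose switch $n$ is joint, and put $L=\Lambda_n/g_{n+1}$. While $p_{n+2},q_{n+2}\le\delta$, both $Z_n$ and $\tilde Z_n$ grow at rate $g_n+\mathcal O(\delta)$. So $p_n,q_n$ decay exponentially, with integrals $\mathcal O(1/\varepsilon)$. By (8), $Z_{n+1}$ and $\tilde Z_{n+1}$ then grow at rate $g_{n+1}+\mathcal O(\delta)$, up to a total error $\mathcal O(1/\varepsilon)$.

This regime lasts at least $0.98L$, by which time $Z_n,\tilde Z_n\ge0.24L$. Their speeds are at most $1$, so $p_n,q_n$ remain negligible for a further $0.04L$. Hence the next switches occur at transversal zeros, which depend continuously on the starting point, and
$$L_{n+1}:=\tau_{n+1}-\tau_n=(1+\mathcal O(\delta))\frac{\Lambda_n}{g_{n+1}},\qquad\tilde L_{n+1}:=\tilde\tau_{n+1}-\tilde\tau_n=(1+\mathcal O(\delta))\frac{\tilde\Lambda_n}{g_{n+1}}. \tag{9}$$
If $|\tau_{n+1}-\tilde\tau_{n+1}|\le1/\varepsilon$, then both new lags equal $(g_n+\mathcal O(\delta))L$, so switch $n+1$ is joint.

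*Step 3: an orbit on which all switches are joint.* Let $z_n=(-1)^n(\tau_n-\tilde\tau_n)$, and suppose switches $n-1$ and $n$ are joint. Let $\sigma$ be the logistic function. Around $\tau_n$, up to negligible terms, $q_{n+1}=1-q_n=\sigma(\varepsilon\tilde Z_n(\lfloor t\rfloor))$, where $\tilde Z_n(t)=(g_n+\mathcal O(\delta))(t-\tilde\tau_n)$. Since $\sigma(-s)=1-\sigma(s)$,
$$\int_{\tau_{n-1}}^{\tau_n}q_{n+1}-\int_{\tau_n}^{\tau_{n+1}}q_n=\tau_n-\tilde\tau_n+\mathcal O(\delta/\varepsilon).$$
The identity $Z_{n-1}+Z_n+Z_{n+1}=0$, at time $\tau_n$, gives $\int_{\tau_{n-1}}^{\tau_n}Z'_{n-1}=\int_{\tau_n}^{\tau_{n+1}}Z'_{n+1}$. Insert (8). In the terms carrying $\delta$, replace $\mathbf q$ by $\mathbf e_n$ in the first integral and by $\mathbf e_{n+1}$ in the second, at a cost of $\mathcal O(\delta/\varepsilon+\delta|z_{n+1}|)$. By the first identity in (7), these terms then combine into an $\mathcal O(\delta)$ multiple of $\omega_{n+1}L_n-\omega_nL_{n+1}$. Therefore
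$$\omega_{n+1}L_n-\omega_nL_{n+1}=\tau_n-\tilde\tau_n+\mathcal O(\delta/\varepsilon+\delta|z_{n+1}|).$$
Subtract the corresponding equation for Player 2. This shows first that $z_{n+1}=\mathcal O(1/\varepsilon)$, and then that
$$\omega_n(z_{n+1}-z_n)=\omega_{n+1}(z_n-z_{n-1})+2\omega_{n+2}z_n+e_n,\qquad|e_n|\le C_0\delta/\varepsilon, \tag{10}$$
for an absolute constant $C_0$. Put $B=4C_0\delta/\varepsilon$, which is less than $1/\varepsilon$. If $|z_{n-1}|\le B$, then by (10), $z_n=B$ forces $z_{n+1}>B$, and $z_n=-B$ forces $z_{n+1}<-B$.

Start with $\tau_0=\tilde\tau_0=0$ and a fixed large $\Lambda_0$, and let $\tilde\Lambda_0/\Lambda_0$ range over $[0.995,1.005]$. Let $U_+$ and $U_-$ be the sets of parameters for which $z_n$ first leaves $[-B,B]$ upward and downward, respectively. They are disjoint, and by (9) each contains one endpoint.

They are also relatively open. Indeed, if the first exit is upward at step $n$, then $|z_k|<B$ for $k\le n-2$ and $z_{n-1}>-B$. So nearby parameters exit upward at step $n-1$ or $n$. The downward case is symmetric. By connectedness, some parameter lies in neither set. On its orbit every switch is joint, with $|\tau_n-\tilde\tau_n|=\mathcal O(\delta/\varepsilon)$.

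*Step 4: the imbalance.* On this orbit, movement away from the switches is negligible. Around switch $n$, up to negligible terms, $\Delta\mathbf p=\Delta p_{n+1}\mathbf d_n$ and $\Delta\mathbf q=\Delta q_{n+1}\mathbf d_n$. Both $\varepsilon Z_n$ and $\varepsilon\tilde Z_n$ equal $\varepsilon g_n(t-\tau_n)+\mathcal O(\delta)(1+\varepsilon|t-\tau_n|)$, and have increments $\varepsilon(g_n+\mathcal O(\delta))$. Summing over this switch,
$$\sum_t\Delta p_{n+1}\Delta q_{n+1}=\varepsilon g_n\Big(\int(\sigma')^2+\mathcal O(\delta)\Big)=\varepsilon g_n\big(\tfrac16+\mathcal O(\delta)\big).$$
Since $\mathbf d_n^{\mathsf T}\mathbf A_0\mathbf d_n=0$, the second identity in (7) shows that every three consecutive switches add $\delta\varepsilon(\frac12+\mathcal O(\delta))$ to $\sum_tM(t)$. They add $2(g_1+g_2+g_3)+\mathcal O(\delta)=2+\mathcal O(\delta)$ to $W$. By (6), $\liminf_T\mathrm{Imb}(T)\ge\Omega(\delta\varepsilon)-\mathcal O(\varepsilon^2)$, which proves the theorem. □
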